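# On the Speed Limit of Linear Networks with Active and Passive Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a linear protocol can bring all agents of a known, fixed, connected, undirected graph to the average of the constant inputs of its active agents. Each agent has at most one input, and each coefficient may depend only on the roles (active or passive) of the agents it connects. For relative accuracy 1/3, the optimal number of rounds lies, up to constants, between $\rho/\sqrt{\log 2D}$ and $\rho$. Here $D$ is the diameter and $\rho^2$ is the least resistance diameter attainable with unit total link weight. The optimum has order $\rho$ on every tree, at least $\sqrt n$ on every graph with $n$ nodes, and at least $\sqrt n\,(\log n)^{1/4}$ on the square grid. The lower bounds allow unlimited memory and gains. We also give a time-invariant protocol with $O(\log n)$ states per agent that converges exactly, with time constant $O(\rho\log n)$.

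## A. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected, undirected graph with $n\ge2$ nodes and diameter $D$. A *walk* of length $N$ is a sequence of $N+1$ nodes in which consecutive nodes are equal or adjacent. For $S\subset\mathcal V$, the set $\partial S$ consists of the edges with exactly one end in $S$. We write $y(S)$ for the sum of the entries of a vector $y$ over an index set $S$. The letter $C$ denotes positive absolute constants, which may change from line to line.

A *weighting* is a vector $w\ge0$ on the edges with $w(\mathcal E)=1$. It defines a Laplacian $\mathcal L_w$, a probability vector $\pi$, and a matrix $\Pi\triangleq\mathrm{diag}(\pi)$ through
$$f^\top\mathcal L_wf=\sum_{uv\in\mathcal E}w_{uv}(f_u-f_v)^2,\qquad \pi_v\triangleq\tfrac12\sum_{e\ni v}w_e .$$
The *effective resistance* $R_w(u,v)$ is the least $R$ such that $(f_u-f_v)^2\le R\,f^\top\mathcal L_wf$ for all $f$, or $\infty$ if there is none. It equals the voltage drop produced by a unit current from $u$ to $v$, and its square root obeys the triangle inequality. Our results are stated in terms of
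$$\rho\triangleq\min_w\max_{u,v}\sqrt{R_w(u,v)}.\tag{1}$$
Finding $\rho^2$ is a convex problem of the type studied in [1]. For a minimizing $w$,
$$D\le\rho\le\sqrt{2nD},\qquad \pi_v\ge1/(2\rho^2).\tag{2}$$
The two lower bounds follow by taking $f$ to be a distance function and the indicator of $v$, respectively. The upper bound follows by weighting a breadth-first spanning tree uniformly.

## B. Problem Formulation

Agent $i$ has a *role* $k_i\in\{0,1\}$. If $k_i=1$, it is active and senses a constant input $c_i$. Otherwise it is passive. Let $K\triangleq\mathrm{diag}(k)$ and $m\triangleq k(\mathcal V)$. Whenever $m\ge1$, all agents are to approach
$$\bar c\triangleq\frac1m\sum_ik_ic_i .$$
Yucelen [2] posed this problem and, with $\mathcal L$ the unweighted Laplacian and gains $\alpha,\gamma>0$, proposed
$$\dot x=-\alpha\mathcal Lx+\mathcal L\xi-\alpha K(x-c),\qquad\dot\xi=-\gamma\mathcal Lx.\tag{3}$$
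That formulation also permits several inputs per agent, so our lower bounds apply to it as well. Two features distinguish (3): it is linear, and no agent needs to know how many others are active. We study all protocols with these features.

**Definition 1.** A *linear protocol* has the form
$$z_i(t+1)=\sum_{j=i\text{ or }j\sim i}A_{ij}(t,k_i,k_j)z_j(t)+k_ib_i(t)c_i,\qquad x_i(t)=h_i(t,k_i)^\top z_i(t).\tag{4}$$
The states $z_i$ may have any finite dimensions. The coefficients are unrestricted in size and may be designed with full knowledge of $\mathcal G$.

**Definition 2.** The *settling time* $T_\varepsilon(\mathcal G)$ is the least $t$ for which some linear protocol, started from $z(0)=0$, satisfies $|x_i(t)-\bar c|\le\varepsilon\|c\|_\infty$ for all $i$, all $c$, and all $k\ne0$. We write $T\triangleq T_{1/3}(\mathcal G)$.

Section E transfers the lower bounds and one construction to continuous time. For comparison, (3) needs time of order $n/\alpha$ at least, on every graph. To see this, start from rest with a single active agent $v$ and $c_v=1$. The function $V=\frac12\|x-\mathbf 1\|_2^2+\frac1{2\gamma}\|\xi\|_2^2$ has $V(0)=n/2$ and $\dot V\le-\alpha(1-x_v)^2$, while $\mathbf 1^\top\dot x=\alpha(1-x_v)$. By Cauchy–Schwarz, $\mathbf 1^\top x(t)\le\sqrt{\alpha tn/2}$. Accuracy 1/3 therefore requires
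$$\alpha t\ge 8n/9.\tag{5}$$

Later work extends (3) to changing inputs and roles [3], [4]. A nonlinear alternative, discussed in [4], computes $\sum k_ic_i$ and $m$ separately and divides. On a spanning tree this takes $O(D)$ rounds, as does a linear protocol if $m$ is known. Any larger lower bound is thus the joint cost of linearity and unknown roles. The lower bound of [5] for ordinary averaging restricts each agent to one state, and the optimization bounds of [6] use high-dimensional objectives. We know of no earlier bound beyond the diameter for the class (4).

Our starting point is that the output of (4) approximates the Boolean OR of the roles by a polynomial. The order $\sqrt n$ then already follows from the degree bound of Nisan and Szegedy [7], and the work lies in finding the effect of the graph. The closest results concern quantum search on graphs [8], where effective resistance gives upper bounds [9] and, on vertex-transitive graphs, lower bounds [10]. In particular, [10] proves $\Omega(\sqrt{n\log n})$ for the square grid. That proof relies on unitarity and does not cover (4), which need not conserve or dissipate any norm.

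Theorems 1–3 below give
$$\frac{\rho}{64\sqrt{\ln(1+16D^2)}}\le T\le26\rho\tag{6}$$
on every graph. Together with (2) and the standard resistance estimates for grids and expanders [11], they also give the following orders.

| Graph | $D$ | $T$ |
|---|---|---|
| Complete graph | $1$ | $\sqrt n$ |
| Bounded-degree expander | $\log n$ | $\sqrt n$ |
| Cubic grid of fixed dimension $d\ge3$ | $n^{1/d}$ | $\sqrt n$ |
| Square grid | $\sqrt n$ | between $\sqrt n(\log n)^{1/4}$ and $\sqrt{n\log n}$ |
| Star with legs of equal length | $D$ | $\sqrt{nD}$ |
| Any tree | $D$ | $\rho$ |

## C. Lower Bound Analysis

Fix a node $o$. Let $\mathcal P_o(N)$ be the linear span of the functions of $k\in\{0,1\}^n$ that depend only on the roles along one walk from $o$ of length at most $N$. A product of $s$ members of $\mathcal P_o(N)$ lies in $\mathcal P_o(2sN)$, since $s$ walks can be traversed in turn, returning to $o$ each time.

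Take a protocol attaining $T$, set $c=\mathbf 1$, and regard $x_o(T)$ as a function of $k$. Unrolling (4) expresses it as a sum of products of coefficients along walks, so it belongs to $\mathcal P_o(T)$. It vanishes at $k=0$ and is within 1/3 of one elsewhere. Hence, for each integer $s\ge1$, the function $g\triangleq(1-x_o(T))^s$ satisfies
$$g\in\mathcal P_o(2sT),\qquad g(0)=1,\qquad|g(k)|\le3^{-s}\quad(k\neq0).\tag{7}$$

Let $\sigma$ be uniformly distributed on $\{-1,1\}^n$. Call $X,Y\subset\{-1,1\}^n$ *$N$-separated* if no point of $X$ agrees with a point of $Y$ outside a walk from $o$ of length at most $N$. The next lemma adapts the dual polynomial of Bogdanov, Mande, Thaler, and Williamson [12], with general sets in place of their weighted Hamming balls.

**Lemma 1.** If $X$ and $Y$ are $2sT$-separated, then $\mathbb P(X)\mathbb P(Y)\le9^{-s}$.

*Proof.* By (7), $g(k)=\sum_Sa_S(-1)^{k(S)}$, where each $S$ lies on a walk from $o$ of length at most $2sT$. Put $\hat X(k)\triangleq\mathbb E[1_X(\sigma)\prod_i\sigma_i^{k_i}]$, and define $\hat Y$ likewise. Let $\sigma^S$ be $\sigma$ with the signs in $S$ reversed. For each such $S$, Parseval's identity and separation give
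$$\sum_k(-1)^{k(S)}\hat X(k)\hat Y(k)=\mathbb E[1_X(\sigma)1_Y(\sigma^S)]=0 .$$
Thus $\sum_kg(k)\hat X(k)\hat Y(k)=0$. The term $k=0$ equals $\mathbb P(X)\mathbb P(Y)$. By Cauchy–Schwarz and Parseval, the remaining terms total at most $3^{-s}\sqrt{\mathbb P(X)\mathbb P(Y)}$ in absolute value. $\square$

For the rest of this section, $S$ ranges over the nonempty subsets of $\mathcal V\setminus\{o\}$.

**Lemma 2.** Let $\mu$ be a probability vector on $\mathcal V$, and let $\lambda_S\ge0$ satisfy $\sum_{S:\,e\in\partial S}\lambda_S\le1$ for every edge $e$. Then
$$\sum_S\lambda_S\sqrt{\mu(S)}\le8T.\tag{8}$$

*Proof.* Let $Z_S\triangleq\sum_{v\in S}\sqrt{\mu_v}\,\sigma_v$, let $Z$ be the same sum over all of $\mathcal V$, and put
$$H\triangleq\tfrac12\sum_S\lambda_S\,\mathrm{sgn}\,Z_S,\qquad\mathrm{sgn}\,0=0.$$
A walk from $o$ that meets $S$ uses an edge of $\partial S$. Changing signs along such a walk of length $N$ therefore changes $H$ by at most $N$. So $\{H>sT\}$ and $\{H<-sT\}$ are $2sT$-separated. They have equal probability because $H$ is odd, and Lemma 1 gives $\mathbb P(|H|>sT)\le2\cdot3^{-s}$. Consequently,
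$$\mathbb EH^2\le T^2\Big(1+2\sum_{s\ge1}(2s+1)3^{-s}\Big)=5T^2 .$$
Since $\mathbb EZ_S^2=\mu(S)$ and $\mathbb EZ_S^4\le3\mu(S)^2$, Hölder's inequality gives $\mathbb E|Z_S|\ge\sqrt{\mu(S)/3}$. Using $\mathbb EZ^2=1$, we obtain
$$\frac1{2\sqrt3}\sum_S\lambda_S\sqrt{\mu(S)}\le\frac12\sum_S\lambda_S\mathbb E|Z_S|=\mathbb E[HZ]\le\sqrt5\,T.$$
This proves (8), as $2\sqrt{15}<8$. $\square$

Taking $\lambda_S=1/2$ on singletons and $\mu$ uniform on $\mathcal V\setminus\{o\}$ yields
$$T\ge\sqrt{n-1}/16,\qquad\text{and hence}\qquad n\le512T^2.\tag{9}$$

Next, we use (8) to construct a weighting with small resistances. For a weighting $w$, let $\mu^w\triangleq\frac12(\pi+\mathbf 1/n)$. Let $\Phi(w)$ be the set of weightings $w'$ such that
$$w'(\partial S)\ge\frac{\sqrt{\mu^w(S)}}{16T}+\frac{\mu^w(S)}{2D}\qquad\text{for all }S.\tag{10}$$
This set is nonempty. Indeed, (8) and linear programming duality give $y\ge0$ with $y(\mathcal E)\le8T$ and $y(\partial S)\ge\sqrt{\mu^w(S)}$ for all $S$. Routing mass $\mu^w_v$ from each $v$ to $o$ along a shortest path gives edge loads $y'$ with $y'(\mathcal E)\le D$ and $y'(\partial S)\ge\mu^w(S)$. The vector $y/(16T)+y'/(2D)$ satisfies (10) and has total at most one, so it can be increased to a member of $\Phi(w)$.

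The map $\Phi$ has convex values and a closed graph. By Kakutani's fixed point theorem, some weighting satisfies $w\in\Phi(w)$. Fix this $w$, and note that all its cuts have positive weight.

For $v\ne o$, let $f$ be the voltage of a unit current from $v$ to $o$, with $f_o=0$ and $f_v=R_w(v,o)$. Extend $f$ linearly along the edges. For $0<t<f_v$, let $S_t\triangleq\{u\in\mathcal V:f_u>t\}$, and let $\theta_e(t)$ be the fraction of edge $e$ on which $f>t$. Define
$$U(t)\triangleq\frac1{2n}+\frac14\sum_ew_e\theta_e(t).$$
This function is nonincreasing. The edges meeting $S_t$ weigh at most $2\pi(S_t)$, so $U(t)\le\mu^w(S_t)$.

Let $|\nabla_ef|$ be the voltage drop on $e$. The current leaving $S_t$ is $\sum_{e\in\partial S_t}w_e|\nabla_ef|=1$. Thus, for all but finitely many $t$, Cauchy–Schwarz and (10) give
$$-4U'(t)=\sum_{e\in\partial S_t}\frac{w_e}{|\nabla_ef|}\ge w(\partial S_t)^2\ge\frac{U(t)}{256T^2}+\frac{U(t)^2}{4D^2}.$$
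Integration yields
$$R_w(v,o)\le\int_{1/(2n)}^\infty\frac{4\,du}{u/(256T^2)+u^2/(4D^2)}=1024\,T^2\ln\Big(1+\frac{nD^2}{32T^2}\Big).\tag{11}$$

**Theorem 1.** For every connected, undirected graph with $n\ge2$ nodes,
$$T\ge\max\Big\{\frac{\sqrt{n-1}}{16},\ \frac{\rho}{64\sqrt{\ln(1+16D^2)}}\Big\}.$$
If the graph is a tree, then also $T\ge\rho/16$.

*Proof.* The first claim follows from (9), (11), and $\rho\le2\max_v\sqrt{R_w(v,o)}$.

On a tree, let $S_e$ be the set of nodes that edge $e$ separates from $o$. Choose a probability vector $\mu$ maximizing $B\triangleq\sum_e\sqrt{\mu(S_e)}$. Lemma 2 with $\lambda_{S_e}=1$ gives $B\le8T$. Every $\mu(S_e)$ is positive, since the square root has infinite slope at zero. Differentiating $B$ toward the point mass at $v$ shows that
$$\sum_{e:\,v\in S_e}\mu(S_e)^{-1/2}\le B.$$
For the weighting $w_e=\sqrt{\mu(S_e)}/B$, this says $R_w(v,o)\le B^2$. Hence $\rho\le2B\le16T$. $\square$

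For a star with legs of length $D/2$, taking $\mu$ uniform on the tips gives $8T\ge\sqrt{(n-1)D/2}$, as listed in the table.

## D. Square Grid Analysis

On the square grid, Theorem 1 gives only the order $\sqrt n$ of the diameter. To go further, we show that every walk lies in one of a few thin sets. We use the fact that a curve of bounded length is nearly straight at most scales, which also underlies [13]. The comparison with random signs is in the spirit of the discrepancy estimates of [14].

**Lemma 3.** Let $N=2^\ell$ with $\ell\ge1$, and put $\theta\triangleq\ell^{-1/2}$. There are families $\mathcal U_q$ of subsets of $\mathbb Z^2$, indexed by $q=1,2,4,\dots$, such that:

1. $|\mathcal U_q|\le e^{Cq}$;
2. each member of $\mathcal U_q$ has at most $C\theta N^2/q$ points;
3. every walk from the origin of length at most $N$ lies in a member of some $\mathcal U_q$.

*Proof.* Pad the walk to length $N$ and interpolate it to a 1-Lipschitz curve $\Gamma:[0,N]\to\mathbb R^2$. Expand
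$$\Gamma=\sum_{i=0}^{\ell}\sum_sa_{is}\phi_{is},\qquad a_{is}\in\mathbb R^2.$$
Level $0$ consists of the ramp $t/N$. Level $i\ge1$ consists of the $2^{i-1}$ tents of height one over the dyadic intervals of length $N2^{1-i}$. The derivatives $\phi_{is}'$ are orthogonal and have squared norms at least $2^i/N$. Therefore the numbers $e_i\triangleq2^iN^{-2}\sum_s|a_{is}|^2$ sum to at most one.

Since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$, some integer $j\in[0,\ell/2]$ satisfies $\sum_i2^{-|i-j|/2}e_i\le12/\ell$. In particular,
$$\sqrt{e_i}\le4\theta\,2^{|i-j|/4}\qquad\text{for all }i.\tag{12}$$
Set $q=2^j$, $r=N/q$, and $\delta=\theta r$, so that $1\le\delta\le r$. Let $\Gamma_j$ be the sum of the levels up to $j$. It interpolates $\Gamma$ linearly on the $q$ dyadic intervals $I_1,\dots,I_q$ of length $r$.

For $i\le j$, round each $a_{is}$ to a nearest point of $2^{i-j}\delta\,\mathbb Z^2$. This turns $\Gamma_j$ into a curve $\tilde\Gamma$ within distance $2\delta$ of it. By Cauchy–Schwarz and (12),
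$$\sum_s|a_{is}|\le N\sqrt{e_i}\le4q\delta\,2^{(j-i)/4}.$$
After padding with zeros, level $i$ of $\tilde\Gamma$ is thus described by $2^{i+1}$ integers of mean absolute value at most $4\cdot8^{j-i}$. For $b\ge1$, there are at most $(Cb)^d$ vectors in $\mathbb Z^d$ of mean absolute value at most $b$. For a given $q$, the number of possible curves $\tilde\Gamma$ is therefore at most
$$\exp\Big(C\sum_{i\le j}2^i(1+j-i)\Big)\le e^{Cq}.$$

Next, let $\beta_p\triangleq\max_{I_p}|\Gamma-\Gamma_j|\le r$. Each tent of level above $j$ is supported in a single $I_p$. The Cauchy–Schwarz and Minkowski inequalities, followed by (12), give
$$\sum_p\beta_p\le\sqrt q\sum_{i>j}\Big(\sum_s|a_{is}|^2\Big)^{1/2}=\sqrt q\sum_{i>j}N2^{-i/2}\sqrt{e_i}\le Cq\delta .$$
The positive integers $b_p\triangleq2+\lceil\beta_p/\delta\rceil$ therefore sum to at most $Cq$, which leaves at most $e^{Cq}$ possibilities for them.

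Let $U$ be the set of lattice points within distance $b_p\delta$ of the segment $\tilde\Gamma(I_p)$ for some $p$. It contains the walk. Each segment has length at most $5r$, and $1\le b_p\delta\le4r$. Hence
$$|U|\le Cr\delta\sum_pb_p\le C\theta N^2/q.$$
Take $\mathcal U_q$ to be the family of all sets $U$ that arise with this value of $q$. $\square$

**Theorem 2.** On the $\sqrt n\times\sqrt n$ grid, $T\ge\sqrt n\,(\log n)^{1/4}/C$.

*Proof.* Place $o$ at the origin, and choose a power of two $N$ with $2T\le N<4T$. Intersect the sets of Lemma 3 with the grid. Call $\sigma$ *typical* if $|\sigma(U)|\le b$ for all these sets, where $b\triangleq C_0N\sqrt\theta$. By Hoeffding's inequality, $\sigma$ fails to be typical with probability at most
$$\sum_q2e^{Cq}\exp\big(-C_0^2q/(2C)\big),$$
which is below $0.01$ for a large absolute constant $C_0$.

Let $X$ be the set of typical $\sigma$ with $\sigma(\mathcal V)>b$, and let $Y=-X$. If $\sigma\in X$ and $\sigma'\in Y$ agreed outside a walk contained in $U$, we would have
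$$2b<\sigma(\mathcal V)-\sigma'(\mathcal V)=\sigma(U)-\sigma'(U)\le2b.$$
So $X$ and $Y$ are $2T$-separated, and Lemma 1 gives $\mathbb P(X)\le1/3$. It follows that $\mathbb P(\sigma(\mathcal V)>b)<0.35$. For large $n$, the central limit theorem forces $b\ge0.3\sqrt n$, that is, $N\ge\sqrt n\,(\log_2N)^{1/4}/C$. Now use $2T\le N<4T$ and (9). Small $n$ are absorbed into $C$. $\square$

## E. Convergence Analysis

We now construct protocols that approach these bounds. Fix a minimizer $w$ in (1). Use the inner product $\langle f,g\rangle\triangleq f^\top\Pi g$ and its norm $\|\cdot\|$. The matrix $\Delta\triangleq\Pi^{-1}\mathcal L_w$ is self-adjoint with spectrum in $[0,4]$.

The first construction avoids estimating $m$. The first active agent in a uniformly random order is uniform among the active agents, as in min-wise sampling [15]. Each agent therefore tests whether an active agent precedes it. The difficulty is to keep the *sum* of the $m$ testing errors small without paying a factor $\log m$.

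For $M\subset\mathcal V$, let $Q_M$ be the coordinate projection onto the space $\mathcal F_M$ of vectors vanishing on $M$, and let $\Delta_M\triangleq Q_M\Delta Q_M$. If $M\ne\emptyset$ and $f\in\mathcal F_M$, then (1) gives
$$\|f\|^2\le\|f\|_\infty^2\le\rho^2f^\top\mathcal L_wf=\rho^2\langle f,\Delta_Mf\rangle.\tag{13}$$
Thus, on $\mathcal F_M$, the spectrum of $\Delta_M$ lies in $[\rho^{-2},4]$ and $\|f\|_\infty\le\rho^2\|\Delta_Mf\|$.

Define $u_M\triangleq(I+\rho^2\Delta_M)^{-1}Q_M\mathbf 1$. The matrix $I+\rho^2\Delta_M$ has nonpositive off-diagonal entries and row sums at least one. Its inverse is therefore entrywise nonnegative, and $0\le u_M\le\mathbf 1$. Moreover, $u_M$ minimizes
$$W(f)\triangleq\|\mathbf 1-f\|^2+\rho^2f^\top\mathcal L_wf$$
over $\mathcal F_M$, so $0\le W(u_M)\le W(0)=1$.

Let $M\ne\emptyset$, $v\notin M$, and $d\triangleq u_M-u_{M\cup\{v\}}\in\mathcal F_M$. Minimality of $u_M$ and (13) give
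$$W(u_{M\cup\{v\}})-W(u_M)=\|d\|^2+\rho^2d^\top\mathcal L_wd\ge d_v^2=[u_M]_v^2 .$$
Telescoping shows that any distinct nodes $v_1,\dots,v_m$ satisfy
$$\sum_{r=2}^m\big[u_{\{v_1,\dots,v_{r-1}\}}\big]_{v_r}^2\le1.\tag{14}$$

Next, we replace the inverse by a polynomial. With $N\triangleq\lceil3\rho\rceil$, the identity
$$p(4\sin^2\omega)=\Big(\frac{\sin N\omega}{N\sin\omega}\Big)^4$$
defines a polynomial of degree $2N-2\le6\rho$. It has $p(0)=1$ and $|p(s)|\le16/(N^4s^2)$ on $(0,4]$. Let $g_M\triangleq p(\Delta_M)Q_M\mathbf 1$, so that $g_\emptyset=\mathbf 1$. For $M\ne\emptyset$, the vector $y\triangleq(I+\rho^2\Delta_M)g_M$ lies in $\mathcal F_M$, and
$$\|y\|_\infty\le\rho^2\|\Delta_My\|\le\max_{\rho^{-2}\le s\le4}\rho^2s(1+\rho^2s)|p(s)|\le\frac{32\rho^4}{N^4}<\frac12 .$$
Applying the nonnegative inverse to $|y|\le\frac12Q_M\mathbf 1$ gives the entrywise bound
$$|g_M|\le\tfrac12u_M .\tag{15}$$

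**Theorem 3.** For every connected, undirected graph and $0<\varepsilon\le1/3$,
$$T_\varepsilon(\mathcal G)\le13\rho\lceil\log_2(1/\varepsilon)\rceil .$$
A time-invariant protocol, designed for this $\varepsilon$ and with no limit on its number of states, has the required accuracy from that time onward, for any initial state.

*Proof.* Let $a=\lceil\log_2(1/\varepsilon)\rceil\ge2$. Given an ordering of $\mathcal V$, let $M(v)$ be the set of active agents preceding $v$, and list the active agents in order as $v_1,\dots,v_m$. By (14), (15), and $g_\emptyset=\mathbf 1$,
$$\Big|\sum_vk_vc_v[g_{M(v)}]_v^a-c_{v_1}\Big|\le2^{-a}\|c\|_\infty .$$
Let $q_v(k)$ be the average of $[g_{M(v)}]_v^a$ over all orderings. The average of $c_{v_1}$ is $\bar c$, so $\sum_vk_vc_vq_v(k)$ is within $\varepsilon\|c\|_\infty$ of $\bar c$.

It remains to realize this sum in the form (4). For a fixed ordering, entry $(u,u)$ of $Q_{M(v)}$ depends only on $k_u$. Expanding the matrix powers shows that $[g_{M(v)}]_v\in\mathcal P_v(6\rho)$, and hence $q_v\in\mathcal P_v(12a\rho)$. Write $q_v$ as a combination of monomials, each supported on a walk from $v$.

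For each monomial and each agent $i$, extend the walk to $i$ by at most $D$ steps, and place one scalar state at each of its positions. The first state loads $k_vc_v$ times the coefficient of the monomial. Every later state copies its predecessor, multiplying by the local role if that role occurs in the monomial. Agent $i$ outputs the sum of the last states of the chains built for it. This output equals $\sum_vk_vc_vq_v(k)$ after at most $12a\rho+D+1\le13a\rho$ rounds, whatever the initial state. $\square$

Theorems 1 and 3 prove (6). The protocol above may have exponentially many states, and it leaves a small residual error. We remove both defects, at the cost of a factor $\log n$ in time, by returning to integral action. The idea is to give a single integrator a linear feedback path whose gain has order $1/m$ for every $m$.

Root a breadth-first spanning tree at $o$, and let $d_i$ be the depth of agent $i$. With one state per agent, a scalar signal at $o$ can be *broadcast*, reaching agent $i$ with delay $d_i+1$. Local signals can similarly be *gathered*, that is, summed at $o$ with the same delays. In the transform variable $\zeta$, these operations are $\chi$ and $\chi^\top$, where $\chi_i\triangleq\zeta^{-d_i-1}$. Set
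$$\eta\triangleq\frac1{20\rho},\qquad\beta\triangleq1-\eta,\qquad J\triangleq\lceil\log_2(400n)\rceil,\qquad G_j\triangleq\tfrac12\Pi^{-1}\big(\mathcal L_w+2^{-j}\rho^{-2}K\big).$$
For $j=0,\dots,J$, *filter $j$* broadcasts its scalar input to obtain $a(t)\in\mathbb R^n$, runs the momentum iteration
$$y(t+1)=\beta(2I-G_j)y(t)-\beta^2y(t-1)+\eta^2a(t),\tag{16}$$
and gathers the signals $\pi_iy_i(t)$ into its output $r_j(t)$.

The root holds a scalar integrator $\xi$, and $x_i$ is the broadcast copy of $\xi$ at agent $i$. The residuals $k_i(c_i-x_i)$ are gathered and passed through filters $J,J-1,\dots,0$ in series. The loop is closed by
$$\xi(t+1)=\xi(t)+\kappa\sum_{j=0}^J2^{-j}r_j(t),\tag{17}$$
with $\kappa$ chosen below. This is a time-invariant protocol of the form (4) with at most $4J+7$ states per agent.

Filter $j$ has the transfer function
$$P_j(\zeta)=\chi^\top\Pi\,\psi(\zeta,G_j)\chi,\qquad\psi(\zeta,s)\triangleq\frac{\eta^2\zeta}{\zeta^2-\beta(2-s)\zeta+\beta^2}.$$
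The transfer function from the gathered residual to the sum in (17) is $F\triangleq\sum_j2^{-j}\prod_{i=j}^JP_i$.

We first bound $F(1)$ from below. The function $\psi(1,s)=(1+\beta s/\eta^2)^{-1}$ is convex, and $\langle\mathbf 1,G_j\mathbf 1\rangle=m2^{-j}/(2\rho^2)$. Jensen's inequality gives $P_j(1)\ge\exp(-200m2^{-j})$. Keeping only the term $j=\lceil\log_2(400m)\rceil$ of $F(1)$ yields
$$mF(1)\ge\nu\triangleq1/(800e).\tag{18}$$

Next, let $\delta\triangleq\eta/J$ and $|\zeta|\ge1-\delta$. By (2), the self-adjoint matrix $G_j$ has spectrum in $[0,3]$. For $s$ in this interval, the poles of $\psi(\cdot,s)$ are $\beta e^{\pm\mathrm i\omega}$ with $2\cos\omega=2-s$, and they are at least $\beta\sqrt s$ apart. Thus
$$|\psi(\zeta,s)|\le\frac{\eta^2|\zeta|}{(|\zeta|-\beta)^2}\le(1-1/J)^{-2}.$$
Also $|\chi_i|\le(1-1/J)^{-1}$, because $(D+1)\delta\le1/J$. Hence $|P_j(\zeta)|\le(1-1/J)^{-4}$.

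A stronger bound holds when $2^j\le m$. Comparing the entries of any $f$ with its active entry of least magnitude, and using (1), gives
$$\|f\|^2\le\frac2mf^\top Kf+2\rho^2f^\top\mathcal L_wf\le4\rho^2\langle f,G_jf\rangle .$$
Every eigenvalue $s$ of $G_j$ is then at least $1/(4\rho^2)$. One of the two poles is therefore at distance at least $\beta/(4\rho)\ge4\eta$ from $\zeta$, which improves the bound on $|P_j|$ by a factor of four. Since $(1-1/J)^{-4(J+1)}\le C$, we conclude that
$$|F(\zeta)|\le C\sum_{j=0}^J2^{-j}\min\{1,(2^j/m)^2\}\le C/m\qquad(|\zeta|\ge1-\delta).\tag{19}$$

**Theorem 4.** For every connected, undirected graph, there is a gain $\kappa$, independent of the roles and inputs, such that the protocol (16)–(17) has the following properties whenever $m\ge1$. It is exponentially stable, and $x_i(t)\to\bar c$ from every initial state. From rest,
$$|x_i(t)-\bar c|\le C\exp\Big(-\frac{t}{C\rho\log n}\Big)\|c\|_\infty .$$

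*Proof.* Let $\Lambda\triangleq F\chi^\top K\chi$. By (18), $\Lambda(1)\ge\nu$. By (19), an absolute constant $C_1\ge1$ satisfies $|\Lambda|\le C_1$ and $|F\chi^\top Kc|\le C_1\|c\|_\infty$ on $|\zeta|\ge1-\delta$. Choose
$$\kappa\triangleq\nu\delta/(8C_1^2),\qquad\tau\triangleq1-\kappa\nu/4,$$
and let $|\zeta|\ge\tau$.

If $|\zeta-1|\ge2\kappa C_1$, then $|\zeta-1+\kappa\Lambda(\zeta)|\ge|\zeta-1|/2$. Otherwise, Cauchy's estimate $|\Lambda'|\le2C_1/\delta$ on the disc $|\zeta-1|\le\delta/2$ gives $|\Lambda(\zeta)-\Lambda(1)|\le\nu/2$. In that case $|1-\kappa\Lambda(\zeta)|\le1-\kappa\nu/2$, so $|\zeta-1+\kappa\Lambda(\zeta)|\ge\kappa\nu/4$. In both cases,
$$|\zeta-1+\kappa\Lambda(\zeta)|\ge(|\zeta-1|+\kappa)/C.\tag{20}$$

With the integrator removed, the state matrix $A_0$ is block triangular, and its eigenvalues have modulus $0$ or $\beta$. The closed-loop characteristic polynomial is $\det(\zeta I-A_0)(\zeta-1+\kappa\Lambda(\zeta))$. By (20), all its roots lie in $|\zeta|<\tau$, which proves stability.

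From rest, the transform of $\xi$ is
$$\frac{\zeta}{\zeta-1}\cdot\frac{\kappa F\chi^\top Kc}{\zeta-1+\kappa\Lambda},$$
whose residue at $\zeta=1$ is $\bar c$. Moving the inversion contour to $|\zeta|=\tau$ and using (20) gives
$$|\xi(t)-\bar c|\le C\tau^t\|c\|_\infty\oint_{|\zeta|=\tau}\frac{\kappa\,|d\zeta|}{|\zeta-1|^2}\le C\tau^t\|c\|_\infty .$$
Finally, $x_i(t)=\xi(t-d_i-1)$, where $\xi=0$ at negative times. The stated bound follows from $\tau^{-D-1}\le2$ and $1-\tau\ge1/(C\rho\log n)$. Stability gives the same limit from every initial state. $\square$

These results also apply in the continuous-time setting of (3). Consider $\dot z=A(k)z+B(k)c$, with the same locality as in (4) and with $x_i$ a coordinate of $z_i$. Suppose that all absolute row sums of $A(k)$ and $B(k)$ are at most $g$. Some such normalization is needed, since scaling all gains rescales time. From rest,
$$z(t)=\sum_{j\ge1}\frac{t^j}{j!}A^{j-1}Bc.$$
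The updates $z\leftarrow(t/j)(Az+Bc)$, for $j=N,\dots,1$, form a linear protocol that computes the first $N$ terms. For $N=\lceil3gt\rceil+3$, the remainder is at most $2^{-N-1}e^{2gt}\|c\|_\infty\le\|c\|_\infty/16$. Accuracy 1/4 at time $t$ for all $k\ne0$ therefore requires
$$gt\ge(T-4)/3.\tag{21}$$

Conversely, write the protocol of Theorem 4 as $z(t+1)=Az(t)+Bc$. The response of $\dot z=(A-I)z+Bc$ at time $t$ is the discrete response averaged over a Poisson number of rounds with mean $t$. It therefore obeys the same error bound, and its $g$ is at most a constant times the maximum degree. On bounded-degree expanders and three-dimensional grids with bounded gains, this protocol settles to fixed accuracy in time $O(\sqrt n\log n)$. There, (3) needs time $\Omega(n)$ by (5), and every system of the above form needs $\Omega(\sqrt n)$ by (21).

## F. Concluding Remarks

For constant inputs on a known, fixed, undirected graph, we determined the best settling time of linear active–passive networks to within a factor $O(\sqrt{\log 2D})$. On trees, complete graphs, bounded-degree expanders, and cubic grids of fixed dimension at least three, we determined it to within a constant. Unknown roles force at least order $\sqrt n$ rounds even when every pair of agents communicates, although one division would reduce the time to $O(D)$.

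Two questions remain open. The first is whether $T$ has order $\rho$ on every graph; on the square grid, our bounds place the exponent of the logarithm between 1/4 and 1/2. The second is whether the factor $\log n$ in Theorem 4 can be removed while keeping exact convergence and few states.
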